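\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newenvironment{proof}{\textbf{Proof.}}{$\Box$\medskip}
\def\CC{{\mathbb{C}}}
\def\RR{{\mathbb{R}}}
\def\bS{{\mathbb{S}}}
\def\cP{{\mathcal{P}}}
\def\cV{{\mathcal{V}}}
\def\cC{{\mathcal{C}}}

\title{Balanced sampling with non-Hermitian determinantal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal sampling designs have explicit inclusion probabilities of all orders, but a Hermitian kernel can balance a sample exactly only by stratifying it. We study balance when the kernel is an arbitrary complex matrix. The perfectly estimated variables then correspond to the potential differences of a directed graph whose arcs are the units. Our main result is a lower bound on the sub-Gaussian variance, and on the largest value, of the Horvitz-Thompson error. It holds for every determinantal design of fixed size $n$ and every set of $Q$ auxiliary variables, and it is informative at small sampling fractions. Given the inclusion probabilities, it depends on the design only through a number $\kappa$ that measures the collision entropy lost per sampled unit. On a sufficiently fine regular grid the bound is of order $Qn^{1-2/Q}\kappa^{-4/Q}$. Explicit kernels attain this order, for compatible grid sizes and $1\le\kappa\le n^{Q/4}$. When no proper domain has an integer expected sample size, $\kappa$ can be replaced by a constant, and no fixed size determinantal design improves on the rate of stratified sampling. The corresponding lower bound for the ordinary variance is left open.
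\end{abstract}

\section{Introduction}

A statistician who knows $Q$ auxiliary variables on the whole population would like a sampling design of fixed size, with prescribed first order inclusion probabilities, that has three further properties:
\begin{itemize}
\item it is balanced, so that the error on the auxiliary totals does not grow with the sample size,
\item it has high entropy,
\item its joint inclusion probabilities are known.
\end{itemize}
The cube method of \citet{deville2004} gives the first property for every sample. The Gram-Schmidt walk design of \citet{harshaw2024} gives it in the form of a sub-Gaussian bound. Neither comes with a closed form for the joint inclusion probabilities.

\citet{loonis2015} introduced determinantal sampling designs, which have the third property by construction, and searched among them for balanced designs (see also \citet{loonis2023}). Answering a question of Deville, they showed that perfect estimation forces such a design to be stratified. Their study is restricted to Hermitian kernels. So are the variance rates obtained for determinantal Monte Carlo integration and subsampling (\citet{berman2018}, \citet{bardenet2020}, \citet{tran2026}).

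A Hermitian kernel makes all pairs of units negatively correlated, and this alone limits the balance. Non-Hermitian kernels allow correlations of both signs. They are used in machine learning (\citet{gartrell2019}), and upper bounds on their fluctuations are known (\citet{bardenet2024}). We are not aware of a corresponding lower bound. It is therefore natural to ask whether a non-Hermitian kernel can provide all three properties.

We show that for $Q\ge3$ and well spread variables it cannot, and we determine how much entropy has to be exchanged for balance. Let $\cP$ be any determinantal design of fixed size $n$. Let $z_k\in\RR^Q$ be the auxiliary vector of unit $k$ divided by $\pi_k$, and set
\begin{equation}\label{eqKappa}
\kappa=\Big(\sum_{s}\frac{\cP(s)^2}{\prod_{k\in s}\pi_k}\Big)^{1/n},\qquad
\mu(r)=\frac1n\sum_{k,l}\pi_k\pi_l\,e^{-|z_k-z_l|^2/2r^2}.
\end{equation}
Thus $\mu(r)$ is the typical expected sample size in a ball of radius $r$. Theorem \ref{thMain} states that the total sub-Gaussian variance $\cV$ of the Horvitz-Thompson estimators satisfies
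\begin{equation}\label{eqIntro}
\cV\ \ge\ \frac{nr^2}{64}\,\log\frac1{120\,\kappa^2\mu(r)}\qquad\text{for all }r>0.
\end{equation}
On fine regular grids this is sharp up to an absolute constant, simultaneously in $n$, $Q$ and $\kappa$, in the range given in Theorem \ref{thSharp}. The obstruction is specific to determinants, since other designs are perfectly balanced on a grid with $\kappa$ close to $1$ (Example \ref{exDigits}).

Inequality \eqref{eqIntro} has three restrictions. The design must be of fixed size. The right-hand side can be positive only if $120\kappa^2\sum_k\pi_k^2<n$, which requires a small sampling fraction. Finally, the bound concerns exponential moments. It rules out guarantees of the kind offered by the cube method and the Gram-Schmidt walk, but we do not prove it for the ordinary variance.

The proof combines a capacity inequality for stable polynomials (\citet{gurvits2008}, \citet{anari2017}, \citet{straszak2017}) with an upper bound on a determinant and with subharmonicity. The idea of opposing a bound of van der Waerden type to a bound of Hadamard type goes back at least to the work of \citet{friedland1989} on even cycles.

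Section \ref{secDef} contains the definitions and examples. Section \ref{secPerfect} treats perfect estimation for arbitrary kernels. Section \ref{secMain} proves the lower bound, and Section \ref{secConstr} constructs designs that attain it.

\section{Definition and general properties}\label{secDef}

\subsection{Definition}

The population is $U=\{1,\ldots,N\}$, and $\bS$ is a random sample with law $\cP$. We assume throughout that $0<\pi_k<1$, where $\pi_k=pr(k\in\bS)$. For a vector $x$, $D_x$ is the diagonal matrix with diagonal $x$, and $x^s=\prod_{k\in s}x_k$. Products and exponentials of vectors are taken entrywise, and $A^*$ is the conjugate transpose of $A$.

\begin{definition}[Determinantal design]
The design $\cP$ is determinantal if there is a complex matrix $K$, not necessarily Hermitian, such that $pr(s\subseteq\bS)=\det(K_{|s})$ for all $s\subseteq U$, where $K_{|s}$ is the principal submatrix indexed by $s$.
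\end{definition}

Equivalently, the generating polynomial $p(x)=\sum_s\cP(s)x^s$ equals $\det(I-K+KD_x)$. We call \textit{representation} of $\cP$ any pair $(A,B)$ of square matrices such that
\begin{equation}\label{eqRep}
p(x)=\det(B+AD_x).
\end{equation}
Since $\det(A+B)=1$, a representation yields the kernel $(A+B)^{-1}A$. Let $a_k$ and $b_k$ be the columns of $A$ and $B$. Then $\cP(s)$ is the determinant whose $k$th column is $a_k$ if $k\in s$, and $b_k$ otherwise.

\begin{example}[Markov chain designs]\label{exMarkov}
Partition $U$ into strata $U_1,\ldots,U_n$. Select one unit in each stratum along a Markov chain, as in \citet{breidt1995}. Let $\iota$ be the initial law and let $R$ be the nilpotent $N\times N$ transition matrix. By a theorem of \citet{borodin2008}, the design is determinantal, with kernel
\[K=\mathbf 1\pi^T-(R+R^2+\cdots).\]
To check this, set $\omega=(I-R)\mathbf 1$, so that $p(x)=\iota^TD_x(I-RD_x)^{-1}\omega$. We have
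\[I-K+KD_x=(I-R)^{-1}(I-RD_x)+\mathbf 1\pi^T(D_x-I).\]
The determinant of this matrix is $1+\pi^T(D_x-I)(I-RD_x)^{-1}\omega$. It equals $p(x)$ because $\pi^T=\iota^T+\pi^TR$ and $\pi^T\omega=1$. In particular, equal probability systematic sampling with an integer step is determinantal.
\end{example}

\subsection{Balance and entropy}

Let $y^1,\ldots,y^Q$ be the auxiliary variables and $z_k=\pi_k^{-1}(y^1_k,\ldots,y_k^Q)$. The vector of Horvitz-Thompson errors and its log-Laplace transform are
\[T=\sum_{k\in\bS}z_k-\sum_{k\in U}\pi_kz_k,\qquad \Lambda(\theta)=\log E(e^{\theta\cdot T}).\]

\begin{definition}[Total sub-Gaussian variance]
$\cV$ is the infimum of $tr(\Sigma)$ over the positive semidefinite matrices $\Sigma$ such that $\Lambda(\theta)\le\frac12\theta^T\Sigma\theta$ for all $\theta\in\RR^Q$.
\end{definition}

We have $E|T|^2\le\cV\le Q\max|T|^2$, where the maximum is over the samples of positive probability. The second inequality is Hoeffding's lemma. For the cube method, $\cV$ is therefore bounded in terms of $Q$ and $\max_k|z_k|$ only.

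For a design of fixed size $n$, we define $\kappa$ and $\mu$ by \eqref{eqKappa}. If $\cP(s)\le M^n\pi^s$ for all $s$, then $\kappa\le M$. For equal probabilities,
\[\log\kappa=\log(N/n)-H_2/n,\]
where $H_2=-\log\sum_s\cP(s)^2$ is the collision entropy. Thus $\kappa=1$ for one-per-stratum sampling, and $\kappa=(N/n)^{1-1/n}$ for systematic sampling.

\begin{example}[Hermitian kernels]\label{exHerm}
A Hermitian kernel of fixed size is an orthogonal projection, and Hadamard's inequality gives $\kappa\le1$. Moreover $\sum_l|K_{kl}|^2=\pi_k$ and $|K_{kl}|^2\le\pi_k\pi_l$. Using $t\ge1-e^{-t}$, we get
\[E|T|^2=\frac12\sum_{k,l}|K_{kl}|^2|z_k-z_l|^2\ \ge\ nr^2(1-\mu(r)).\]
For a general kernel, $|K_{kl}|^2$ is replaced by $K_{kl}K_{lk}$. This product can be negative, and the argument fails.
\end{example}

\section{Perfect estimation of a total}\label{secPerfect}

A variable $y$ is \textit{perfectly estimated} if the Horvitz-Thompson estimator of its total has zero variance. In the following result, directed graphs may have loops and multiple arcs, and the size of the design may be random.

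\begin{theorem}[Perfect estimation]\label{thPerfect}
For every determinantal design there is a directed graph, with one arc $k^-\to k^+$ for each unit $k$, that has the following property. A variable $y$ is perfectly estimated iff there is a function $f$ on the vertices such that
\[y_k/\pi_k=f(k^+)-f(k^-)\qquad\text{for all }k\in U.\]
\end{theorem}

\begin{proof}
The $2N$ columns of a representation form a matroid of rank $N$. Call a set of columns \textit{rigid} if all bases meet it in the same number of elements. The rigid sets are the unions of connected components of the matroid. Choose a representation with the largest possible number of components. These components are the vertices of the graph. We let $k^+$ be the component of $a_k$, and $k^-$ the component of $b_k$.

The samples of positive probability correspond exactly to the bases that contain one column of each pair $\{a_k,b_k\}$. For any $f$, the sum $\sum_{k\in\bS}f(k^+)+\sum_{k\notin\bS}f(k^-)$ is therefore constant. This proves sufficiency.

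Conversely, let $y$ be perfectly estimated, and set $w(a_k)=y_k/\pi_k$ and $w(b_k)=0$. We use the weight splitting theorem of \citet{frank1981}. If two matroids have a common basis, any weight can be written $w=w_1+w_2$ so that every common basis of maximal $w$-weight has maximal $w_i$-weight in the $i$th matroid. We apply it to the matroid of the columns and to the partition matroid of the pairs. Here all common bases have the same $w$-weight. Since $0<\pi_k<1$, both $a_k$ and $b_k$ occur in common bases, and so $w_2(a_k)=w_2(b_k)$. Hence
\[y_k/\pi_k=w_1(a_k)-w_1(b_k).\]

It remains to show that $w_1$ is constant on components. Let $t_1>t_2>\cdots$ be its values. Let $H_j$ be the span of the columns of weight at least $t_j$, with $H_0=\{0\}$. Replace each column of weight $t_j$ by its orthogonal projection on $H_j\cap H_{j-1}^\perp$.

A basis has maximal $w_1$-weight iff, for every $j$, its columns of weight at least $t_j$ form a basis of $H_j$. The determinant of such a basis is unchanged by the projection, by block triangularity. Every other determinant becomes $0$. We thus obtain another representation of $\cP$. The old components and the level sets of $w_1$ are all rigid in it. By maximality, no level set splits a component, and we take $f=w_1$.
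\end{proof}

Stratification corresponds to a graph made of disjoint bundles of parallel arcs. Longer paths, as in Example \ref{exMarkov}, require arithmetic relations between the inclusion probabilities when the size is fixed. We say that $\pi$ is \textit{generic} if $\sum_{k\in D}\pi_k$ is not an integer for any domain $D$ other than $\emptyset$ and $U$. Almost every $\pi$ with a given integer sum is generic.

\begin{corollary}[Generic inclusion probabilities]\label{corGeneric}
A fixed size determinantal design with generic inclusion probabilities has a kernel such that $K^2=K$.
\end{corollary}

\begin{proof}
The variable $y=\pi$ is perfectly estimated, so there is an $f$ with $f(k^+)=f(k^-)+1$ for all $k$. Let $t=\min_kf(k^-)$. Applying the theorem to the function $1_{\{f>t\}}$ shows that the domain $\{k: f(k^-)=t\}$ has a fixed sample size. This domain must then be $U$. So the set of all the $a_k$ is rigid, which gives $rank(A)+rank(B)=N$. The kernel $K=(A+B)^{-1}A$ satisfies $rank(K)+rank(I-K)=N$, and is therefore idempotent.
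\end{proof}

\begin{corollary}[Many variables]
Let the $NQ$ entries of $z_1,\ldots,z_N$ be independent uniform signs. With probability at least $1-(2N)^{-N}$, the following holds. For every determinantal design with $T=0$, there is a variable whose variance is positive and at least $Q/(3\log_2(2N))$ times its variance under Poisson sampling with the same $\pi$.
\end{corollary}

\begin{proof}
There are at most $(2N)^{2N}$ possible graphs. A vector of independent signs lies in a given subspace of codimension $d$ with probability at most $2^{-d}$. With the stated probability, every graph whose potential differences include the $Q$ variables thus has a space of potential differences of codimension at most $3N\log_2(2N)/Q$. By Theorem \ref{thPerfect}, this codimension is the rank of the correlation matrix of the inclusion indicators. That matrix has trace $N$, and its largest eigenvalue is the largest ratio of the two variances.
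\end{proof}

\section{A lower bound for approximate balance}\label{secMain}

In this section $\cP$ is determinantal of fixed size $n$, and $(A,B)=(K,I-K)$.

\subsection{Rescaling a representation}

For $u,v\in\RR^N$ set
\[G=AD_{e^u}A^*+BD_{e^{-v}}B^*,\qquad g(u,v)=\log\det G+\sum_kv_k,\qquad h=\frac{u+v}2 .\]
The matrix $G$ is positive definite. By the Cauchy-Binet formula, $g$ is convex and
\begin{equation}\label{eqgLow}
e^{g(u,v)}\ \ge\ \cP(s)^2\prod_{k\in s}e^{u_k+v_k}\qquad\text{for all }s.
\end{equation}
The matrices $\hat A=G^{-1/2}AD_{e^{u/2}}$ and $\hat B=G^{-1/2}BD_{e^{-v/2}}$ satisfy $\hat A\hat A^*+\hat B\hat B^*=I$. Their polar decompositions are therefore
\[\hat A=FV,\qquad \hat B=CW,\qquad 0\le F\le I,\quad C=(I-F^2)^{1/2},\]
with $V$ and $W$ unitary. We obtain two Hermitian contractions, $K'=V^*F^2V$ and $K''=W^*F^2W$. Differentiating $g$ gives
\begin{equation}\label{eqGrad}
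\partial g/\partial u_k=K'_{kk},\qquad \partial g/\partial v_k=K''_{kk},
\end{equation}
and \eqref{eqRep} becomes
\begin{equation}\label{eqNormal}
p(e^hx)=e^{g/2}\det(W)\,\det(C+FVD_xW^*).
\end{equation}

The first lemma will control the factor $e^{g/2}$. For $\rho\in[0,\infty)^N$ let
\[\cC(\rho)=\inf_{u,v}\big(g(u,v)-\rho\cdot(u+v)\big).\]
The infimum need not be attained, so we use the following elementary fact. Let a smooth convex function $\Psi$ be bounded below on a closed convex set, and let $w_\epsilon$ minimize $\Psi(w)+\epsilon|w|^2$ on this set. Then
\begin{equation}\label{eqReg}
\Psi(w_\epsilon)\to\inf\Psi\quad\text{and}\quad\epsilon w_\epsilon\to0\qquad(\epsilon\to0),
\end{equation}
the second limit because $\epsilon|w_\epsilon|^2$ stays bounded.

\begin{lemma}[Capacity]\label{lemCap}
For all $\rho$, $\cC(\rho)\le n\log(e\kappa)$. If $K^2=K$, then also $\cC(\rho)\le2n$.
\end{lemma}

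\begin{proof}
We may assume that $\cC(\rho)>-\infty$. Then $\rho_k\le1$ for all $k$, by \eqref{eqGrad}. We first prove that, for every positive vector $t$,
\begin{equation}\label{eqCap}
\cC(\rho)\le\log\sum_s\cP(s)^2t^s-\sum_k\rho_k\log(\rho_kt_k)+\sum_k\rho_k .
\end{equation}
This is a case of the inequalities of \citet{anari2017} and \citet{straszak2017}, and we follow the method of \citet{gurvits2008}.

We use three standard facts on real stable polynomials, among which we count the zero polynomial (\citet{borcea2009}, \citet{wagner2011}). The determinant of a linear pencil of positive semidefinite matrices is real stable. Stability is preserved by differentiation in a nonnegative direction, and by setting a variable to $0$. A multi-affine real stable polynomial $q$ satisfies $q\,\partial_i\partial_jq\le\partial_iq\,\partial_jq$ at real points.

Let $q(\alpha,\beta)=\det(AD_\alpha A^*+BD_\beta B^*)$. This polynomial is multi-affine and real stable. Its coefficients are nonnegative, and the coefficient of $\alpha^s\beta^{U\setminus s}$ is $\cP(s)^2$. Moreover
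\[e^{\cC(\rho)}=\inf_{\alpha,\beta>0}\ q(\alpha,\beta)\Big/\prod_k\alpha_k^{\rho_k}\beta_k^{1-\rho_k}.\]
Write $q=q_{00}+\alpha_1q_{10}+\beta_1q_{01}+\alpha_1\beta_1q_{11}$, and fix positive values of the other variables. Then $q_{00}q_{11}\le q_{10}q_{01}$. Let $m_1=\rho_1^{\rho_1}(1-\rho_1)^{1-\rho_1}$. Minimizing first over the product $\alpha_1\beta_1$, with $\alpha_1/\beta_1=\sigma^2$ fixed, we get
\[\inf_{\alpha_1,\beta_1}\frac{q}{\alpha_1^{\rho_1}\beta_1^{1-\rho_1}}
\le\inf_{\sigma>0}\frac{(\sigma\sqrt{q_{10}}+\sqrt{q_{01}})^2}{\sigma^{2\rho_1}}
=\frac{q_{10}^{\rho_1}q_{01}^{1-\rho_1}}{m_1^2}
\le\frac{t_1q_{10}+q_{01}}{t_1^{\rho_1}m_1}.\]
The last step is the weighted arithmetic-geometric mean inequality. The last numerator is $(t_1\partial_{\alpha_1}+\partial_{\beta_1})q$ evaluated at $\alpha_1=\beta_1=0$. It is again real stable, so we can repeat the argument with the next pair of variables. After $N$ steps the numerator is $\sum_s\cP(s)^2t^s$. Since $m_k\ge\rho_k^{\rho_k}e^{-\rho_k}$, this proves \eqref{eqCap}.

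The size is fixed, so multiplying $t$ by a constant in \eqref{eqCap} shows that $\sum_k\rho_k=n$. Then $\sum_k\rho_k\log(\rho_k/\pi_k)\ge0$, and the choice $t_k=1/\pi_k$ gives the first claim.

Suppose now that $K^2=K$. Then $F$ has rank $n$ and $C$ has rank $N-n$, so $F$ is an orthogonal projection. By \eqref{eqNormal}, the Cauchy-Binet formula and Hadamard's inequality,
\[\cP(s)\prod_{k\in s}e^{h_k}=e^{g/2}\big(\det K'_{|s}\det K''_{|s}\big)^{1/2}\le e^{g/2}\prod_{k\in s}(K'_{kk}K''_{kk})^{1/2}\]
for every $s$ of size $n$. Let $\eta>0$. By \eqref{eqReg} and \eqref{eqGrad}, there are $u,v$ such that $g-2\rho\cdot h\le\cC(\rho)+\eta$ and $K'_{kk},K''_{kk}\le\rho_k+\eta$. Take $t_k=e^{h_k}/(\rho_k+\eta)$. Then $\cP(s)t^s\le e^{g/2}$, and hence $\sum_s\cP(s)^2t^s\le e^{g/2}$. Now \eqref{eqCap} gives
\[\cC(\rho)\le\tfrac12g-\rho\cdot h+N\eta+n\le\tfrac12(\cC(\rho)+\eta)+N\eta+n.\]
Letting $\eta\to0$ gives $\cC(\rho)\le2n$.
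\end{proof}

The second lemma controls the last determinant in \eqref{eqNormal}.

\begin{lemma}[Homogeneous pencils]\label{lemPencil}
Let $0\le C\le I$, and let $X$ be a matrix such that $\det(C+\lambda X)=\delta\lambda^n$ for all $\lambda\in\CC$. Then
\[|\delta|\le\Big(\frac{tr\big((XX^*)^2\big)}{n}\Big)^{n/4}.\]
\end{lemma}

\begin{proof}
Assume $\delta\ne0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, and set $b=\sum_i\sigma_i^4$. Let $0<C_0\le I$ be invertible, and let $\lambda_i$ be the eigenvalues of $C_0^{-1}X$, by decreasing modulus. By Jensen's formula, the mean of $\log|\det(C_0+\lambda X)|$ on the circle $|\lambda|=t$ is
\[\log\det C_0+\sum_i\log^+|t\lambda_i|.\]
All the singular values of $C_0^{-1}$ are at least $1$. The product inequalities of Weyl and Horn (\citet{horn1991}, Section 3.3) therefore give, for every $j$,
\[\prod_{i\le j}|\lambda_i|\le(\det C_0)^{-1}\prod_{i\le j}\sigma_i.\]
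So the mean is at most $\sum_i\log^+(t\sigma_i)\le t^4b/(4e)$. Let $C_0\to C$. The limit polynomial has no zero on the circle, and we obtain $\log|\delta|+n\log t\le t^4b/(4e)$. It remains to take $t^4=en/b$.
\end{proof}

Together, the two lemmas bound the characteristic function of the design, once some units have been given a lower weight.

\begin{proposition}[Weighted characteristic function]\label{propChar}
There are a vector $h\le0$ and a positive semidefinite matrix $\Gamma$ with $|\Gamma_{kl}|\le\pi_k\pi_l$ such that, whenever $|x_1|=\cdots=|x_N|=1$,
\[|p(e^hx)|\le e^{4\bar h}\Big(\frac{120\,\kappa^2}{n}\sum_{k,l}\Gamma_{kl}x_k\overline{x_l}\Big)^{n/4},\qquad\text{where }\bar h=\sum_k\pi_kh_k .\]
If $K^2=K$, the same holds with $\kappa$ replaced by $e$.
\end{proposition}

\begin{proof}
Fix $u,v$. Let $Y=VD_xW^*$, which is unitary, and let $X=F^{1/2}YF^{1/2}$. Since $F$ commutes with $C$, we have $\det(C+\lambda FY)=\det(C+\lambda X)$. By \eqref{eqNormal}, this polynomial is homogeneous of degree $n$ in $\lambda$. For Hermitian matrices $F$ and $F_1$ we have $tr((FF_1)^2)\le tr(F^2F_1^2)$. With $F_1=YFY^*$ this gives
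\[tr\big((XX^*)^2\big)\le tr(F^2YF^2Y^*)=\sum_{k,l}K'_{lk}K''_{kl}\,x_k\overline{x_l}.\]
Lemma \ref{lemPencil} then yields
\begin{equation}\label{eqChar}
|p(e^hx)|\le e^{g/2}\Big(\frac1n\sum_{k,l}K'_{lk}K''_{kl}\,x_k\overline{x_l}\Big)^{n/4}.
\end{equation}

We now choose $u$ and $v$. Consider $\Psi=g-4\sum_k\pi_k(u_k+v_k)$ on the set $\Omega=\{u+v\le0\}$. By \eqref{eqGrad}, $g$ is nondecreasing in each coordinate. This gives the first equality below. The second one is the minimax theorem of \citet{sion1958}, which applies because the function is convex in $(u,v)$ and affine in $\rho$, and $\rho$ ranges over a compact convex set:
\[\inf_\Omega\Psi=\inf_{u,v}\ \max_{0\le\rho_k\le4\pi_k}\big(g-\rho\cdot(u+v)\big)=\sup_{0\le\rho_k\le4\pi_k}\cC(\rho).\]
This value is at most $n\log(e\kappa)$ by Lemma \ref{lemCap}. It is finite, because \eqref{eqgLow} gives $\cC(\pi)\ge2E(\log\cP(\bS))$.

Take for $(u,v)$ the point $w_\epsilon$ of \eqref{eqReg}. Then $h\le0$ and
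\[g\le8\bar h+n\log(e\kappa)+o(1).\]
Decreasing a coordinate does not leave $\Omega$, so every partial derivative of $\Psi$ at $w_\epsilon$ is at most $o(1)$. By \eqref{eqGrad}, $K'_{kk}$ and $K''_{kk}$ are at most $(4+o(1))\pi_k$. The matrix $(K'_{lk}K''_{kl})$ is positive semidefinite by Schur's product theorem, and its entries have modulus at most $(16+o(1))\pi_k\pi_l$. Since $16e^2<120$, the result follows from \eqref{eqChar} for $\epsilon$ small enough. If $K^2=K$, we use the second bound of Lemma \ref{lemCap} instead of the first.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Balance and entropy]\label{thMain}
Let $\cP$ be a determinantal design of fixed size $n$, with an arbitrary complex kernel. Let $z_1,\ldots,z_N\in\RR^Q$ and $r>0$, and set
\[\ell=\log\frac1{120\,\kappa^2\mu(r)}.\]
If $\theta$ is a standard Gaussian vector of $\RR^Q$, then $E_\theta\,\Lambda(4\theta/r)\ge n\ell/8$. Consequently
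\[\cV\ge\frac{nr^2\ell}{64}\qquad\text{and}\qquad\max|T|\ge\frac{nr\ell}{32\sqrt Q}.\]
If $\cP$ has an idempotent kernel, and in particular if $\pi$ is generic, the same inequalities hold with $\kappa$ replaced by $e$.
\end{theorem}

\begin{proof}
Since $\Lambda\ge0$, we may assume that $\ell>0$. Take $h$ and $\Gamma$ from Proposition \ref{propChar}, and set $w=4/r$. For fixed $\theta$ consider the entire function
\[\phi(\zeta)=E\exp\Big(\sum_{k\in\bS}h_k+\zeta\,\theta\cdot T\Big).\]
It is bounded on the strip $0\le Re\,\zeta\le w$. Since $h\le0$, for real $\tau$ we have
\[\log|\phi(i\tau)|\le0,\qquad\log|\phi(w+i\tau)|\le\Lambda(w\theta).\]
Jensen's inequality gives $\log\phi(w/2)\ge\bar h$.

The function $\log|\phi|$ is subharmonic and bounded above on the strip. Its value at $w/2$ is thus at most its mean over the boundary with respect to harmonic measure. On each boundary line this measure is $\nu/2$, where $\nu$ is the probability with density $1/(w\cosh(\pi\tau/w))$. Therefore
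\begin{equation}\label{eqStrip}
2\bar h\le\int\log|\phi(i\tau)|\,\nu(d\tau)+\Lambda(w\theta).
\end{equation}

We have $|\phi(i\tau)|=|p(e^hx)|$ with $x_k=e^{i\tau\theta\cdot z_k}$. For $|\tau|\ge1/r$,
\[E_\theta\sum_{k,l}\Gamma_{kl}x_k\overline{x_l}=\sum_{k,l}\Gamma_{kl}\,e^{-\tau^2|z_k-z_l|^2/2}\le n\mu(r).\]
Proposition \ref{propChar} and the concavity of the logarithm then give
\[E_\theta\log|\phi(i\tau)|\le4\bar h-n\ell/4<0\qquad(|\tau|\ge1/r).\]
The density of $\nu$ is at most $r/4$, so these values of $\tau$ have $\nu$-measure at least $1/2$. The integrand in \eqref{eqStrip} is nonpositive for all $\tau$. Averaging \eqref{eqStrip} over $\theta$, we find
\[2\bar h\le2\bar h-n\ell/8+E_\theta\Lambda(w\theta),\]
which is the first claim.

The two consequences follow from $E_\theta\Lambda(w\theta)\le w^2\cV/2$ and $E_\theta\Lambda(w\theta)\le w\sqrt Q\max|T|$. The last statement follows from the second part of Proposition \ref{propChar} and from Corollary \ref{corGeneric}.
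\end{proof}

For a Hermitian kernel of fixed size, perfect estimation forces each level set of $z$ to have an integer, hence at least unit, expected sample size. Letting $r\to0$ in Theorem \ref{thMain} shows what remains of this for general kernels.

\begin{corollary}[Crossed stratifications]\label{corCells}
Let $\cP$ be a determinantal design of fixed size $n$ with $T=0$, and let $A_1,\ldots,A_m$ be the level sets of $k\mapsto z_k$. Then
\[\frac1n\sum_{j=1}^m\Big(\sum_{k\in A_j}\pi_k\Big)^2\ \ge\ \frac1{120\,\kappa^2}.\]
\end{corollary}

\begin{example}[Latin hypercubes]
Let $U=\{1,\ldots,n\}^d$ with $d\ge2$, and require equal probabilities and exactly one sampled unit in each of the $dn$ coordinate slices. Latin hypercube sampling does this with $\kappa\le e^{d-1}$. Applied to the indicators of the slices, Corollary \ref{corCells} shows that a determinantal design needs $\kappa\ge(n^{d-1}/120)^{1/2}$.
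\end{example}

By the \textit{grid of side $L$} we mean the population of size $N=L^Q$ whose vectors $z_k$ are the points of $\{0,\frac1L,\ldots,\frac{L-1}L\}^Q$.

\begin{corollary}[Regular grids]\label{corGrid}
On the grid of side $L$, let $\cP$ be a determinantal design of fixed size $n$ with $\pi_k\le2n/N$ for all $k$. Assume either that $\kappa\le M$, or that $\pi$ is generic and $M=e$. If $N\ge240\cdot11^Q\,nM^2$, then
\[\cV\ \ge\ \frac{Qn}{8000}\,(240\,nM^2)^{-2/Q}.\]
\end{corollary}

\begin{proof}
Take $r=(240nM^2)^{-1/Q}/(4e)$, so that $rL\ge1$. Then $\sum_{j\in\mathbb Z}e^{-j^2/(2r^2L^2)}\le1+3rL\le4rL$. It follows that
\[\mu(r)\le2n(4r)^Q=\frac{e^{-Q}}{120M^2}.\]
So $\ell\ge Q$ in Theorem \ref{thMain}, and we conclude because $64\cdot16e^2<8000$.
\end{proof}

For generic inclusion probabilities this bound is of order $Qn^{1-2/Q}$, whatever the entropy. That is the order given by one-per-stratum sampling in $n$ equal cubes.

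\section{Constructing balanced determinantal sampling designs}\label{secConstr}

With equal probabilities, non-Hermitian kernels do improve on stratification, by the factor that Corollary \ref{corGrid} allows. The construction is a variant of the antithetic stratified sampling of \citet{haber1967}. Each selected unit cancels half of its leading digits against the previous unit, and the other half against the next one.

Let $a,c\ge1$ and $d\ge2$ be integers, and set
\[n=a^Q,\qquad M=c^Q,\qquad L=ac^2d.\]
Write $[m]=\{0,\ldots,m-1\}^Q$. Each unit of the grid of side $L$ has a unique expansion
\[Lz_k=c^2d\,i+cd\,u+d\,v+w,\qquad i\in[a],\quad u,v\in[c],\quad w\in[d].\]
The digit $i$ defines $n$ strata, which we number in any order.

Draw $\xi_0,\ldots,\xi_n$ uniformly in $[c]$ and $w_1,\ldots,w_n$ uniformly in $[d]$, all independently. Set $\xi_j'=(c-1)\mathbf 1-\xi_j$. In stratum $j$, select the unit with digits
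\[(u,v,w)=\begin{cases}(\xi'_{j-1},\ \xi_j,\ w_j)&\text{if $j$ is odd,}\\ (\xi_j,\ \xi'_{j-1},\ w_j)&\text{if $j$ is even.}\end{cases}\]
A unit of stratum $j$ and a unit of stratum $j+1$ are called \textit{compatible} if they correspond to the same value of $\xi_j$.

\begin{theorem}[Construction and optimality]\label{thSharp}
This design has fixed size $n$ and equal probabilities $\pi_k=n/N$.
\begin{enumerate}
\item It is determinantal. For $k$ in stratum $j$ and $l$ in stratum $j'$, a kernel is
\[K_{kl}=\frac nN\times\begin{cases}1&\text{if }j'\le j,\\ 1-M\,1_{\{k,l\text{ compatible}\}}&\text{if }j'=j+1,\\ 0&\text{if }j'\ge j+2.\end{cases}\]
\item For every variable of interest, its variance is at most twice that of one-per-stratum sampling with the same strata.
\item It satisfies $\kappa\le M$ and $\cV\le\frac Q4\big(n^{1-2/Q}M^{-4/Q}+2n^{-2/Q}\big)$.
\item Assume that $M\le n^{Q/4}$ and $d^Q\ge240\cdot11^Q$. Let $\cV^*$ be the infimum of $\cV$ over all equal probability determinantal designs of fixed size $n$ with $\kappa\le M$. Then
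\[\frac{240^{-2/Q}}{8000}\ \le\ \frac{\cV^*}{Q\,n^{1-2/Q}M^{-4/Q}}\ \le\ \frac34 .\]
\end{enumerate}
\end{theorem}

\begin{proof}
The $j$th selected unit is uniform in its stratum and determines $\xi_j$. The selected units therefore form a Markov chain, with transition probability $Mn/N$ between compatible units. Units selected two or more strata apart are independent. Example \ref{exMarkov} then gives point 1.

The units selected in the odd strata are independent, and so are those selected in the even strata. Let $V_1$ and $V_2$ be the variances of the two corresponding partial sums. The total variance is at most $(\sqrt{V_1}+\sqrt{V_2})^2\le2(V_1+V_2)$, which is point 2.

Every possible sample has probability $M^{-(n+1)}d^{-Qn}=M^{n-1}(n/N)^n$, so $\kappa\le M$. For $1\le j<n$, the vectors $\xi_j$ and $\xi'_j$ occupy the same digit in strata $j$ and $j+1$, and their sum is constant. Thus $T$ is a sum of centred terms coming from $w_1,\ldots,w_n$, $\xi_0$ and $\xi_n$, and all their coordinates are independent. The coordinates of the first $n$ terms lie in intervals of length $1/(ac^2)$. Those of the last two lie in intervals of length $1/a$. By Hoeffding's lemma we may take
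\[\Sigma=\frac14\Big(\frac n{a^2c^4}+\frac2{a^2}\Big)I,\]
which proves point 3. Point 4 follows from point 3 and Corollary \ref{corGrid}.
\end{proof}

The last example shows that this loss of entropy is caused by the determinantal form, and not by the balancing equations.

\begin{example}[A perfectly balanced design of high entropy]\label{exDigits}
Let $L=a2^J$ with $a$ even, and keep the $n=a^Q$ strata. The position of a unit in its stratum is described by $JQ$ binary digits. For each digit independently, choose uniformly at random the half of the strata in which it equals $1$. This design has equal probabilities and $T=0$. Moreover
\[\kappa=\Big(2^n\Big/\binom n{n/2}\Big)^{JQ/n}\le(n+1)^{JQ/n},\]
which tends to $1$ if $\log N\log n=o(n)$.
\end{example}

Fix $Q\ge3$ and consider sufficiently fine grids. The results above can be summarized as follows.
\begin{itemize}
\item A Hermitian kernel of fixed size has total variance at least of order $n^{1-2/Q}$ (Example \ref{exHerm}).
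\item With equal probabilities, a non-Hermitian kernel of fixed size can keep $\cV$ bounded. The smallest possible $\kappa$ is then of order $n^{(Q-2)/4}$. To first order, this is a loss of $\frac{Q-2}{4}\,n\log n$ in collision entropy compared with Example \ref{exDigits}.
\item With generic probabilities $\pi_k\le2n/N$, no fixed size determinantal design keeps $\cV$ bounded.
\end{itemize}

Our method does not exclude a design whose error is usually small but has heavy tails. We leave this question open.

\begin{problem}
Does inequality \eqref{eqIntro} hold, with other absolute constants, when $\cV$ is replaced by the total variance $E|T|^2$?
\end{problem}

\end{document}
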